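# RANDOM SUBDICTIONARIES WITHOUT INCOHERENCE OR INDEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ consist of $m$ columns of a dictionary $\Phi$ with $N$ unit-norm columns, selected according to an arbitrary probability law. We prove that, with high probability, $\|X^*X-I\|$ is at most $1+\varepsilon$ times the restricted isometry constant of order $C_\varepsilon\log m$ of the *same* matrix $X$, plus a term $O_\varepsilon(\sqrt\theta+\theta)$. The parameter $\theta$ is computed from conditional inclusion probabilities, and it equals $m\|\Phi\|^2/N$ for uniform sampling. The restricted isometry constant is also a lower bound. So, when $\theta$ is small, the only obstruction to good conditioning is a bad set of logarithmically many sampled columns. For uniform sampling, we bound both extreme singular values by optimal functions of their local counterparts.

As applications, we show that unit-norm tight frames in $\mathbb C^d$ with coherence bounded away from one have well-conditioned uniformly random subdictionaries of size nearly $d^{2/3}$. We also remove the logarithmic loss from a recent estimate for coherence-rejective sampling. The constant $C_\varepsilon$ is large.

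## 1. INTRODUCTION

A *dictionary* is a $d\times N$ complex matrix $\Phi$ with unit-norm columns $\varphi_1,\dots,\varphi_N$. A signal built from the columns in a set $T$ determines its coefficients stably only when the subdictionary $X=\Phi_T$ is well conditioned. For this reason, the average-case theory of sparse approximation rests on estimates for

$$\Delta(X)=\|X^*X-I\|$$

when $T$ is random. The basic estimate is due to Tropp [Tro08a, Thm. B]. It involves the coherence $\mu=\max_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|$.

**Proposition 1 (Tropp).** *Let $X$ be a uniformly random $m$-column subdictionary, and let $s\ge1$. If*

$$s\mu\sqrt{m\log(m+1)}+\frac mN\|\Phi\|^2\le c\delta,$$

*then $\mathbb P\{\Delta(X)\ge\delta\}\le m^{-s}$.*

This condition is sufficient, but it is far from necessary. One strongly correlated pair of columns violates it, even when that pair is almost never drawn. The result is also tied to uniform sampling, although a natural way to use a coherent dictionary is to select columns that repel each other.

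### 1.1. Contributions

We replace the coherence condition by a comparison between $X$ and its own submatrices with $O(\log m)$ columns. The comparison holds for every dictionary and every law on $m$-element sets, with an error governed by one explicit parameter. When that parameter is small, we obtain a condition for good conditioning that is both necessary and sufficient, up to a factor $1+\varepsilon$.

The main difficulty is that the comparison concerns a single sample. Conditioning on the behavior of its small subsets destroys any independence that was present. We therefore develop a moment method that survives conditioning on any family of sets closed under taking subsets.

### 1.2. Outline

Section 2 states the results, and Section 3 discusses earlier work. Section 4 presents the technical theorems, from which Sections 5 and 6 derive the main results. Sections 7 and 8 give applications. The technical theorems are proved in Sections 9 and 10.

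## 2. BACKGROUND AND MAJOR RESULTS

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\preceq$ for the semidefinite order. The principal submatrix of a Hermitian matrix $G$ indexed by $S$ is $G_S$. We abbreviate $S\cup\{i\}$ to $S\cup i$. A family of sets is *hereditary* if it is closed under taking subsets. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

### 2.2. Local conditioning

Let $\sigma_{\max}^{(k)}(X)$ and $\sigma_{\min}^{(k)}(X)$ be the largest and smallest values of $\|Xx\|$ over unit vectors with at most $k$ nonzero entries. Without the superscript, all unit vectors are allowed. The restricted isometry constant of $X=\Phi_T$ is

$$\delta_k(X)=\max\{\Delta(\Phi_U):U\subset T,\ |U|\le k\}.$$

Eigenvalue interlacing and Gershgorin's theorem give

$$\delta_k(X)\le\Delta(X)\qquad\text{and}\qquad \delta_k(X)\le(k-1)\,\delta_2(X)\le(k-1)\mu. \tag{2.1}$$

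For an empty subdictionary, we set $\Delta=\delta_k=0$ and regard all singular value bounds as true.

In Theorems A–C, we take $m\ge2$ and $\varepsilon,\eta\in(0,1)$, and $k$ is an integer with

$$k\ge C_\varepsilon\log(m/\eta),\qquad C_\varepsilon=\exp\bigl(C\varepsilon^{-1}\log^2(2/\varepsilon)\bigr). \tag{2.2}$$

Neither $d$ nor $N$ appears here. Dividing $\varepsilon$ by an absolute constant, or $\eta$ by a fixed power of $m$, only changes the constant $C$.

### 2.3. Results for arbitrary laws

The first theorem places no restriction on the dictionary or on the law of the sample.

**Theorem A.** *Let $\Phi$ be a dictionary, let $T$ be a random $m$-element set of columns with any law, and put $X=\Phi_T$. Define*

$$\theta=\max_S\Bigl\|\sum_{i\notin S}\mathbb P\{i\in T\mid S\subset T\}\,\varphi_i\varphi_i^*\Bigr\|, \tag{2.3}$$

*where $S$ ranges over the sets with $\mathbb P\{S\subset T\}>0$. If $k$ satisfies (2.2), then, with probability at least $1-\eta$,*

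$$\delta_k(X)\le\|X^*X-I\|\le(1+\varepsilon)\,\delta_k(X)+C\Bigl(\sqrt{\theta/\varepsilon}+\theta/\varepsilon^2\Bigr).$$

Suppose that $\mathbb P\{i\in T\mid S\subset T\}\le\mathbb P\{i\in T\}$ whenever $i\notin S$. Then the maximum in (2.3) occurs at $S=\emptyset$, so $\theta=\|\mathbb E XX^*\|$. This applies to every negatively associated law, and in particular to the strongly Rayleigh laws of [BBL09]. For uniform sampling, $\theta=m\|\Phi\|^2/N$.

Theorem A turns Proposition 1 into a two-sided criterion. If $0<\delta\le1$ and $\theta\le c\varepsilon^3\delta^2$, then the theorem, applied with $\varepsilon/2$, gives

$$\mathbb P\{\delta_k(X)\ge\delta\}\le\mathbb P\{\Delta(X)\ge\delta\}\le\mathbb P\{\delta_k(X)\ge(1-\varepsilon)\delta\}+\eta. \tag{2.4}$$

Coherence is one way to control the local term. By (2.1), for every law and every $\delta\le1$,

$$\mu\log(m/\eta)+\sqrt\theta\le c\delta\quad\Longrightarrow\quad\mathbb P\{\Delta(X)\ge\delta\}\le\eta. \tag{2.5}$$

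### 2.4. Results with sharp constants

For $x\in[0,1]$ and $p\in(0,1)$, define

$$\psi_p^\pm(x)=\sin^2\bigl(\arcsin\sqrt x\pm\arcsin\sqrt p\bigr),$$

where the angle is truncated to $[0,\pi/2]$. Subadditivity of the truncated sine gives

$$\psi_p^+(x)\le(\sqrt x+\sqrt p)^2,\qquad\psi_p^-(x)\ge(\sqrt x-\sqrt p)_+^2. \tag{2.6}$$

**Theorem B.** *Let $X$ be a uniformly random $m$-column subdictionary of any dictionary $\Phi$, where $m<N$. Put $p=m/N$, $F=\|\Phi\|^2$, and $\theta=pF$. If $k$ satisfies (2.2), then, with probability at least $1-\eta$,*

$$\begin{aligned}\sigma_{\max}(X)^2&\le F\,\psi_p^+\bigl(\sigma_{\max}^{(k)}(X)^2/F\bigr)+\varepsilon\Delta(X),\\ \sigma_{\min}(X)^2&\ge F\,\psi_p^-\bigl(\sigma_{\min}^{(k)}(X)^2/F\bigr)-\varepsilon\Delta(X).\end{aligned} \tag{2.7}$$

*On the same event,*

$$\begin{aligned}\sigma_{\max}(X)^2&\le\bigl(\sigma_{\max}^{(k)}(X)+\sqrt\theta\bigr)^2+\varepsilon\Delta(X),\\ \sigma_{\min}(X)^2&\ge\bigl(\sigma_{\min}^{(k)}(X)-\sqrt\theta\bigr)_+^2-\varepsilon\Delta(X),\end{aligned} \tag{2.8}$$

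*and*

$$(1-\varepsilon)\Delta(X)\le\delta_k(X)+2\sqrt{\theta(1+\delta_k(X))}+\theta. \tag{2.9}$$

The functions $\psi_p^\pm$ cannot be improved, and $k$ cannot be reduced to $o(\log m)$; see Section 5.3. The constants in (2.8) and (2.9) persist for dependent samples of variable size.

**Theorem C.** *Let $\Phi$ be a dictionary, and let the law $\nu$ of $T$ have hereditary support. Suppose that $\theta>0$ satisfies*

$$\sum_{i\notin S}\nu(S\cup i)\,\varphi_i\varphi_i^*\preceq\theta\,\nu(S)\,I\qquad\text{for every }S. \tag{2.10}$$

*If $k$ satisfies (2.2), then, conditionally on $|T|\le m$, the matrix $X=\Phi_T$ obeys (2.8) and (2.9) with probability at least $1-\eta$.*

For example, select the columns independently with probabilities $p_i<1$, and condition on any nonempty hereditary family, however improbable. Then (2.10) holds with $\theta=\|\sum_i\frac{p_i}{1-p_i}\varphi_i\varphi_i^*\|$.

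### 2.5. Results for tight frames

A dictionary is a *unit-norm tight frame* if $\Phi\Phi^*=(N/d)I$. For the frames considered in [Tro08a, Thm. A], we obtain matching upper and lower bounds.

**Theorem D.** *Let $\Phi$ be a unit-norm tight frame with $N\ge2d$. Let $X$ be a uniformly random $m$-column subdictionary, where $2\le m<N$. For $k\ge C\log m$, the quantities*

$$\bigl(\mathbb E\|X^*X-I\|^2\bigr)^{1/2}\qquad\text{and}\qquad\bigl(\mathbb E\,\delta_k(X)^2\bigr)^{1/2}+\sqrt{m/d}+m/d$$

*agree up to absolute constant factors.*

### 2.6. Applications and limitations

These theorems reduce a question about $m$ columns to a question about $O(\log m)$ columns. Sections 7 and 8 settle the smaller question in two settings where the dictionary is coherent.

The constant $C_\varepsilon$ is too large for numerical use, and we do not claim that its dependence on $\varepsilon$ is optimal. Also, (2.5) requires $\theta\le c\delta^2$, whereas Proposition 1 requires $\theta\le c\delta$. Thus the older estimate can be better for very incoherent dictionaries when $\delta$ is small.

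This exception disappears when $\delta$ is a fixed constant. It also disappears for tight frames with $N\ge2d$, where the Welch bound gives $\theta\le2\mu^2m$. In both cases, Theorem A contains Proposition 1 up to constants, because $\delta_k(X)\le\mu\min\{k,m\}\le\mu\sqrt{km}$.

## 3. RELATED WORK

### 3.1. Results from sparse approximation

Tropp [Tro08b] refined Proposition 1, and Chrétien and Darses [CD12] improved the constants. Their estimate gives $\mathbb P\{\Delta(X)\ge\delta\}\le\eta$, for $\delta<1$, when

$$\mu\log(N/\eta)+\sqrt{\frac mN\|\Phi\|^2\log(N/\eta)}\le c\delta. \tag{3.1}$$

Barg, Mazumdar, and Wang [BMW15] use mean-square coherence together with $\mu$. Ruetz and Schnass [RS21] treat nonuniform selection probabilities.

The closest predecessor for dependent sampling is the paper of Schnass [Sch26]. She conditions independent selectors on the absence of coherent pairs and proves an estimate of the form (3.1). For strongly Rayleigh laws, Kyng and Song [KS18] prove a matrix Chernoff bound. It concerns $XX^*$ and carries logarithmic factors.

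Condition (3.1) limits $m$ to a constant multiple of $N/(\|\Phi\|^2\log N)$, and it says nothing when $\mu\log N$ is large. The criterion (2.4) has neither restriction.

### 3.2. Results from Banach space geometry and random matrix theory

Bourgain and Tzafriri [BT87] show that every dictionary contains a well-invertible subdictionary with $cN/\|\Phi\|^2$ columns. At this size, (2.4) describes when a typical subdictionary is well conditioned. Their random paving theorem [BT91] reaches proportional size for matrices of bounded norm with sufficiently small entries.

For independent vectors with moment assumptions, it is an established strategy to bound a norm by first controlling sparse combinations [ALPT10, Tik18]. The numbers $\psi_p^\pm(x)$ are the endpoints of Wachter's law [Wac80]. Haikin, Zamir, and Gavish [HZG17] observed this law in random subframes, and Kunisky [Kun23] proved convergence of the empirical spectrum for incoherent tight frames.

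Our proof borrows several ideas.

- A random matrix can be studied as an operator on polynomials of low degree. This idea appears in Heidary [Hei26] and is developed by Bandeira, Kunisky, Nizić-Nikolac, Pesenti, and Wang [BKN+26].
- Norms built from iterated differences come from the Fock representation of Poisson processes [LP11].
- Conditioning on small subsets follows the local spectral method for simplicial complexes [Opp18].
- Our moving upper bound is in the spirit of the barrier method [BSS12]. Its shape was suggested by the outlier formula for spiked covariance matrices [BBP05].

The additional ingredient is the induction in Section 9, which needs neither a product measure nor an orthogonal polynomial basis.

## 4. THE TOOLBOX

### 4.1. Admissible weights

Let $G$ be an $N\times N$ matrix with $0\preceq G\preceq I$. Fix $p\in(0,1)$, and put $w=p/(1-p)$. A nonnegative function $\nu$ on the subsets of $\{1,\dots,N\}$ is *$p$-admissible for $G$* if its support is hereditary and

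$$\sum_{i\notin S}\nu(S\cup i)\,|(Gx)_i|^2\le w\,\nu(S)\;x^*(G_S-G_S^2)x \tag{4.1}$$

for every set $S$ and every vector $x$ supported on $S$.

We use two properties of this definition. First, both sides of (4.1) are unchanged when $G$ is replaced by $I-G$. Second, admissibility is preserved when $\nu$ is multiplied by the indicator of a hereditary family. Indeed, the left side can only decrease when $S$ belongs to the family, and both sides vanish otherwise.

### 4.2. Key technical results

Let $\lambda_{\max}^{(k)}(G_T)$ be the maximum of $\lambda_{\max}(G_U)$ over nonempty $U\subset T$ with $|U|\le k$. Write

$$\operatorname{spr}(G_T)=\lambda_{\max}(G_T)-\lambda_{\min}(G_T).$$

Let $\gamma(T)$ be the maximum of $\operatorname{spr}(G_J)$ over two-element sets $J\subset T$, with $\gamma(T)=0$ if $|T|\le1$.

**Theorem 2 (Local-to-Global Bound).** *Suppose that the law of $T$ is $p$-admissible for $G$ and that $|T|\le m$ always. Let $\mathcal E$ be the event that $T\neq\emptyset$ and*

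$$\lambda_{\max}(G_T)>\psi_p^+\bigl(\lambda_{\max}^{(k)}(G_T)\bigr)+\varepsilon\operatorname{spr}(G_T).$$

*If $k$ satisfies (2.2), then $\mathbb P\{\mathcal E\mid\gamma(T)\}\le\eta$.*

Section 10 derives this theorem from the next one, which is proved in Section 9.

**Theorem 3 (Fixed Thresholds).** *Let $\nu$ be $p$-admissible for $G$, let $0<\varepsilon\le1/2$, and let $k\ge C_\varepsilon$. Fix numbers with*

$$0\le\ell\le L,\qquad L>0,\qquad z=\psi_p^+(L)<u\le1,\qquad\Lambda=u-\ell.$$

*Suppose that every nonempty $T$ in the support of $\nu$ satisfies $\ell I\preceq G_T\preceq uI$ and $\lambda^{(k)}_{\max}(G_T)\le L$. Then, for every set $J$ with $|J|\le2$,*

$$\sum_{\substack{T\supset J\\ \lambda_{\max}(G_T)\ge z+6\varepsilon\Lambda}}\nu(T)\le28\,e^{-k/C_\varepsilon}\sum_{T\supset J}|T|\,\nu(T).$$

For dictionaries, Theorem 2 takes the following form.

**Corollary 4.** *Let $\Phi$ be a dictionary, and let $F\ge\|\Phi\|^2$. Suppose that the law of $T$ is $p$-admissible for $G=\Phi^*\Phi/F$ and that $|T|\le m$ always. Put $X=\Phi_T$ and $\theta=pF$, and assume (2.2). Conditionally on $\delta_2(X)$, the bounds (2.7)–(2.9) hold with probability at least $1-\eta$.*

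*Proof.* Apply Theorem 2 to $G$ and to $I-G$, with parameters $\varepsilon/2$ and $\eta/2$. In both cases, $\gamma(T)=2\delta_2(X)/F$, and the spread is at most $2\Delta(X)/F$. Since $1-\psi_p^+(1-x)=\psi_p^-(x)$, we obtain (2.7). Then (2.6) gives (2.8).

For (2.9), expand the square in the upper bound. In the lower bound, use $(a-b)_+^2\ge a^2-2ab$ and $\sigma_{\min}^{(k)}(X)\le1$. ∎

## 5. UNIFORM SAMPLING

### 5.1. An admissible law

Put $p=m/N$, and let $\nu$ be the law with $\nu(S)$ proportional to $w^{|S|}$ for $|S|\le m$ and zero otherwise. If $0\preceq G\preceq I$ and $x$ is supported on $S$, then

$$\sum_{i\notin S}|(Gx)_i|^2=x^*G^2x-x^*G_S^2x\le x^*(G_S-G_S^2)x.$$

Hence $\nu$ is $p$-admissible for $G$.

The numbers $\binom Njw^j$ are nondecreasing for $0\le j\le m$. So $\nu$ gives mass at least $1/(m+1)$ to the sets of size $m$, and it is uniform on these sets.

### 5.2. Results

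*Proof of Theorem B.* Apply Corollary 4 to $\nu$ with failure probability $\eta/(m+1)$, and condition on $|T|=m$. ∎

*Proof of Theorem D.* Here $\theta=m/d$. Apply Corollary 4 to $\nu$ with $\varepsilon=1/2$ and $\eta=m^{-3}$, and let $\mathcal B$ be the event that (2.9) fails. Outside $\mathcal B$, we have $\Delta\le C(\delta_k+\sqrt\theta+\theta)$. On $\mathcal B$, we use $\Delta\le m\delta_2$. Writing $\mathbb E$ for expectation under uniform sampling, we get

$$\mathbb E[1_{\mathcal B}\Delta^2]\le m^2(m+1)\,\mathbb E_\nu[1_{\mathcal B}\delta_2^2]\le2\,\mathbb E_\nu\delta_2^2\le2\,\mathbb E\,\delta_k^2.$$

The last step holds because a uniform set of any smaller size extends to a uniform set of size $m$. This proves the upper bound.

For the lower bound, recall that $\Delta\ge\delta_k$. Tightness gives $\sum_{i\ne j}|\langle\varphi_i,\varphi_j\rangle|^2=N^2/d-N$. Comparing with the Frobenius norm, we find

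$$\mathbb E\Delta^2\ge\frac1m\,\mathbb E\|X^*X-I\|_{\mathrm F}^2=\frac{(m-1)(N-d)}{d(N-1)}\ge\frac m{4d}.$$

This also controls the term $m/d$ when $m\le2d$. When $m>2d$, a trace estimate gives $\Delta\ge m/d-1\ge m/(2d)$. ∎

### 5.3. Optimality

*The logarithm is necessary.* Take $n$ mutually orthogonal subspaces of dimension $b-1$, and place the $b$ unit vertices of a regular simplex in each. The result is a tight frame with $N=nb$ and $\mu=1/(b-1)$. Any subdictionary containing a whole simplex is singular.

Fix a small $q>0$. Set $b=\lfloor\log n/(2\log(1/q))\rfloor$ and $m=\lceil2qN\rceil$, and let $n\to\infty$. Independent selection with probability $q$ captures a whole simplex with probability $1-(1-q^b)^n\to1$. It also selects at most $m$ columns with probability tending to one. Therefore a uniform $m$-column subdictionary satisfies $\Delta(X)\ge1$ with probability tending to one.

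On the other hand, $\theta\to2q$, and $\delta_k(X)\to0$ whenever $k=o(\log m)$. For fixed $\varepsilon$ and small $q$, Theorems A and B therefore fail for such $k$.

*The functions $\psi_p^\pm$ are optimal.* Let $G$ be the projector onto a uniformly random $d$-dimensional subspace of $\mathbb C^N$, where $d/N\to x\in(0,1)$ and $m/N\to p$. By concentration on the sphere, all entries of $G-(d/N)I$ are $O(\sqrt{\log N/N})$ with probability tending to one. Hence all eigenvalues of all principal submatrices of order $O(\log N)$ tend to $x$.

The empirical spectrum of $G_T$ converges to Wachter's law, whose support has least point $\psi_p^-(x)$ and greatest point $\psi_p^+(x)$ [Wac80], [Kun23, Thm. 1.4]. Rescaling $G$ to have unit diagonal gives the Gram matrix of a dictionary with $\bigl\|\Phi^*\Phi/\|\Phi\|^2-G\bigr\|\to0$. Thus both bounds in (2.7) are asymptotically attained.

## 6. DEPENDENT SAMPLING

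### 6.1. Laws with hereditary support

*Proof of Theorem C.* Conditioning on $|T|\le m$ preserves the hypotheses. Choose $F>\|\Phi\|^2$, and put $G=\Phi^*\Phi/F$. For $x$ supported on $S$, condition (2.10) gives

$$\sum_{i\notin S}\nu(S\cup i)|(Gx)_i|^2\le\frac{\theta\,\nu(S)}{F^2}\|\Phi x\|^2=\frac{\theta\,\nu(S)}F\,x^*G_Sx.$$

We also have $G_S-G_S^2\succeq(1-\|\Phi\|^2/F)G_S$. So (4.1) holds with $w=\theta/(F-\|\Phi\|^2)$, and Corollary 4 gives (2.8) and (2.9) with $pF$ in place of $\theta$.

As $F\to\infty$, we have $pF\to\theta$. There are only finitely many sets $T$. For large $F$, each set that violates one of the bounds with $\theta$ therefore violates it with $pF$ as well. ∎

### 6.2. Arbitrary laws

Deleting a few columns at random converts any law on $m$-element sets into a law covered by Theorem C.

*Proof of Theorem A.* Put $q=\varepsilon/11$. Delete each element of $T$ independently with probability $q$, and let $X'$ be the remaining subdictionary. Its index set has law

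$$\nu(S)=(1-q)^{|S|}q^{m-|S|}\,\mathbb P\{S\subset T\}.$$

The support is hereditary, and

$$\frac{\nu(S\cup i)}{\nu(S)}=\frac{1-q}q\,\mathbb P\{i\in T\mid S\subset T\}.$$

Thus (2.10) holds with $\theta/q$. Write $\delta=\delta_k(X)$, and note that $\delta_k(X')\le\delta$. By Theorem C, except with probability $\eta/2$,

$$(1-q)\Delta(X')\le\delta+2\sqrt{\theta(1+\delta)/q}+\theta/q\le Y, \tag{6.1}$$

where $Y=(1+q)\delta+2\sqrt{\theta/q}+2\theta/q^2$.

Now condition on $T$. The matrix $X'^*X'-I$, padded with zeros, has expectation $(1-q)^2(X^*X-I)$. By Jensen's inequality, the nonnegative variable $\Delta(X)-\Delta(X')$ has expectation at most $2q\Delta(X)$. Markov's inequality then shows that $\Delta(X')\ge(1-4q)\Delta(X)$ with conditional probability at least $1/2$.

Consequently, whenever $(1-5q)\Delta(X)>Y$, the bound (6.1) fails with conditional probability at least $1/2$. It follows that $\mathbb P\{(1-5q)\Delta(X)>Y\}\le\eta$. Finally, $(1+q)/(1-5q)\le1+\varepsilon$. ∎

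## 7. APPLICATION: DICTIONARIES WITH CONSTANT COHERENCE

When $\theta$ is polynomially small, the obstructions have bounded size.

**Theorem 5.** *Fix an integer $r\ge1$. Consider a sequence of dictionaries and laws as in Theorem A, with $m\to\infty$ and $\theta\,m^{1/r}\log^2m\to0$. Then $\Delta(X)-\delta_r(X)\to0$ in probability.*

*Proof.* Choose $\tau>0$ so that $\tau\log m\to0$ and $m(\theta/\tau^2)^r\to0$. Call two distinct columns adjacent if their inner product exceeds $\tau$ in modulus.

Given $S\subset T$, definition (2.3) bounds the expected number of elements of $T\setminus S$ adjacent to $S$ by $|S|\theta/\tau^2$. Every connected set can be listed so that each element after the first is adjacent to an earlier one. Hence the expected number of connected $(r+1)$-element subsets of $T$ is at most $m\,r!\,(\theta/\tau^2)^r$, which tends to zero.

If there is no such subset, the Gram matrix of any $k$ sampled columns is the sum of two matrices. The first is block diagonal, with blocks of order at most $r$. The second has entries bounded by $\tau$. So $\delta_k(X)\le\delta_r(X)+k\tau$.

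Apply Theorem A with $\eta=1/m$, fixed $\varepsilon$, and $k=O(\log m)$. Since $\delta_r(X)\le r$, we get $0\le\Delta(X)-\delta_r(X)\le\varepsilon r+o(1)$ with probability tending to one. The number $\varepsilon$ is arbitrary. ∎

For uniform sampling from a unit-norm tight frame, it follows that

$$m^{1+1/r}\log^2m=o(d)\quad\Longrightarrow\quad\Delta(X)\le(r-1)\mu+o(1)\ \text{ in probability}.$$

With $r=2$, any coherence bounded away from one suffices for $m\le d^{2/3}/\log^2d$. Neither Proposition 1 nor (3.1) applies at constant coherence.

The exponent $r/(r+1)$ is optimal. The simplex frame of Section 5.3 with $b=r+1$ has $\delta_r(X)\le1-1/r$. Yet $X$ contains a whole simplex with probability tending to one when $m/d^{r/(r+1)}\to\infty$.

## 8. APPLICATION: COHERENCE-REJECTIVE SAMPLING

In the model of Schnass [Sch26], each column is selected independently with probability $n/N$. The outcome is then conditioned on $\delta_2(\Phi_T)\le\mu_0$, where $\mu_0\ge0$ is a chosen cutoff. The dictionary itself may have coherence one.

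**Theorem 6.** *Let $X$ be drawn from any dictionary according to this model, with $2\le n\le N/2$. Put $\theta_0=n\|\Phi\|^2/N$. With probability at least $1-\eta$,*

$$\Delta(X)\le C\Bigl(\mu_0\log(n/\eta)+\sqrt{\theta_0}+\theta_0\Bigr).$$

The corresponding bound in [Sch26, Featured Thm. A] has order $\mu_0\log(N/\eta)+\sqrt{\theta_0\log(N/\eta)}+\theta_0$. For tight frames and $\mu_0\le c/\log(n/\eta)$, Theorem 6 raises the permitted value of $n$ from order $d/\log N$ to order $d$.

*Proof.* The support of the law is hereditary, and $\nu(S\cup i)\le(2n/N)\nu(S)$. Hence (2.10) holds with $\theta=2\theta_0$.

Summing the same inequality over $i$ and over sets of size $j-1$ gives $j\,\mathbb P\{|T|=j\}\le2n\,\mathbb P\{|T|=j-1\}$. Therefore

$$\mathbb P\{|T|=j\}\le(2n)^j/j!\le2^{-j}\qquad\text{for }j\ge11n.$$

With $m=\lceil11n+\log_2(2/\eta)\rceil$, we get $\mathbb P\{|T|>m\}\le\eta/2$. Apply Theorem C with parameters $1/2$ and $\eta/2$. We may take $k\le C\log(n/\eta)$, and (2.1) gives $\delta_k(X)\le k\mu_0$. ∎

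## 9. THE BOUND FOR FIXED THRESHOLDS

This section proves Theorem 3. Let $\mathcal F$ be the support of $\nu$, which we may assume is nonempty. Let $a_i$ be the $i$th column of $G^{1/2}$, and define

$$A_S=\sum_{i\in S}a_ia_i^*,\qquad\mathcal H_S=\operatorname{span}\{a_i:i\in S\}.$$

The eigenvalues of $A_S$ on $\mathcal H_S$ are the nonzero eigenvalues of $G_S$. They lie in $[\ell,u]$ when $S\in\mathcal F$. With the substitution $v=G^{1/2}x$, admissibility becomes

$$\sum_{i\notin S}\nu(S\cup i)\,|a_i^*v|^2\le w\,\nu(S)\bigl(\|v\|^2-v^*A_Sv\bigr)\qquad(v\in\mathcal H_S). \tag{9.1}$$

For disjoint sets $W,V$ and $s\in(0,1]$, put

$$A^s_{W,V}=A_W+(1-s)A_V.$$

Here is the plan. When $W$ is small and $s$ is large enough, the local hypothesis bounds $A^s_{W,V}$ directly. We then decrease $s$ in small steps, maintaining a bound on vector-valued polynomials of low degree, for all small $W$ at once. At the end, we take $W=\emptyset$.

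### 9.1. Fields and differences

A *field over* $W\in\mathcal F$ assigns a vector $g(V)\in\mathcal H_{W\cup V}$ to each set $V$ disjoint from $W$ with $W\cup V\in\mathcal F$. For $U$ disjoint from $W$ with $W\cup U\in\mathcal F$, the iterated difference

$$D_Ug(V)=\sum_{S\subset U}(-1)^{|U\setminus S|}g(V\cup S)$$

is a field over $W\cup U$. For disjoint sets, $D_{U'}D_U=D_{U\cup U'}$.

We say that $g$ has *order at most $n$* if $D_Ug=0$ whenever $|W|+|U|>n$. In that case, each $D_Ug$ also has order at most $n$.

For $t\ge0$, write

$$\Sigma_t[f]=\sum_{U,V}t^{|U|}\,\nu(W\cup U\cup V)\,f(U,V),$$

where $W,U,V$ are pairwise disjoint and their union is in $\mathcal F$. Define an inner product on fields over $W$ by

$$\langle g,g'\rangle_t=\Sigma_t\bigl[\langle D_Ug(V),D_Ug'(V)\rangle\bigr].$$

In particular, $\|g\|_0^2=\sum_V\nu(W\cup V)\|g(V)\|^2\le\|g\|_t^2$. If $g$ has order at most $n$ and $t,t'>0$, the binomial theorem gives

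$$\sum_Ut^{|U|}\|D_Ug\|_{t'}^2=\|g\|_{t+t'}^2\le(1+t'/t)^n\|g\|_t^2. \tag{9.2}$$

Let $B_s$ be the operator on fields over $W$ given by $(B_sg)(V)=A^s_{W,V}\,g(V)$. It obeys the product rule

$$D_U(B_sg)(V)=A^s_{W,U\cup V}\,D_Ug(V)+(1-s)\sum_{i\in U}a_ia_i^*\,D_{U\setminus i}\,g(V). \tag{9.3}$$

To verify this, expand the left side. For each $i\in U$, the vector multiplying $(1-s)a_ia_i^*$ is

$$D_{U\setminus i}\,g(V\cup i)=D_Ug(V)+D_{U\setminus i}\,g(V).$$

By (9.3), the operator $B_s$ raises the order by at most one.

### 9.2. The schedule

Since $z<1$, we have $0<L<1-p$. Consider

$$f(s)=\frac{Ls}{1-s}+\frac{(1-L)w}{s+w},\qquad0<s<1.$$

The Cauchy–Schwarz inequality gives

$$L+f(s)=\frac L{1-s}+\frac{(1-L)w}{s+w}\ge\frac{\bigl(\sqrt L+\sqrt{(1-L)w}\bigr)^2}{1+w}=z.$$

Equality holds at the point $s_*$ with $1-s_*=(1+w)\sqrt L/(\sqrt L+\sqrt{(1-L)w})$. The inequalities $0<L<1-p$ place $s_*$ in $(0,1)$. Note that $f(s_*)=z-L\le\Lambda$.

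Let $s_0$ be the point of $[\varepsilon\Lambda/u,\,1-\varepsilon]$ nearest to $s_*$. If $s_0>s_*$, the first term of $f(s_0)$ is at most $2\varepsilon\Lambda$, and the second is at most $f(s_*)$. If $s_0<s_*$, then $s_0=1-\varepsilon$, and a termwise comparison gives $f(s_0)\le f(s_*)/(1-\varepsilon)$. In every case,

$$f(s_0)\le z-L+2\varepsilon\Lambda\le2\Lambda.$$

Put $\bar w=(1+\varepsilon)w$, and define the decreasing function

$$\omega(s)=L+\frac{(1-L)\,\bar w\,(1-s)}{s+\bar w}=1-\frac{(1-L)(1+\bar w)\,s}{s+\bar w}.$$

Since $\omega(s_0)/(1-s_0)\le L+(1+\varepsilon)f(s_0)$, we have

$$\frac{\omega(s_0)}{1-s_0}\le z+4\varepsilon\Lambda,\qquad L\le\omega(s)\le L+3\Lambda\quad(s_0\le s\le1). \tag{9.4}$$

Set $s_{j+1}=\min\{1,(1+\varepsilon)s_j\}$. Let $r$ be the first index for which $s_r=1$ or $s_ru\ge2\Lambda/\varepsilon^2$. We have $s_0<1$ and $\varepsilon\Lambda\le s_0u\le Ls_0+\Lambda\le3\Lambda$. Hence

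$$1\le r\le\bar r:=\bigl\lceil\log(2\varepsilon^{-3})/\log(1+\varepsilon)\bigr\rceil.$$

For $0\le j<r$, define

$$t_j=\frac{2(s_{j+1}-s_j)}{(1-s_j)(s_j+\bar w)}=\frac{2\min\{1,b_j\}}{s_j+\bar w},\qquad\text{where }b_j=\frac{\varepsilon s_j}{1-s_j}.$$

These numbers satisfy

$$t_0\le2,\qquad t_j\le3t_{j-1}\quad(1\le j<r). \tag{9.5}$$

The first bound follows from $1-s_0\ge\varepsilon$. For the second, observe that $b_{j-1}<1$ and $b_j=(1+\varepsilon)b_{j-1}/(1-b_{j-1})$. Treating the cases $b_{j-1}\le1/2$ and $b_{j-1}>1/2$ separately gives $\min\{1,b_j\}\le3b_{j-1}$.

### 9.3. The initial bound

**Lemma 7.** *If $W,V$ are disjoint, $W\cup V\in\mathcal F$, and $|W|\le k$, then $\|A^{s_r}_{W,V}\|\le L+\varepsilon^2\Lambda$.*

*Proof.* The case $s_r=1$ is the local hypothesis. Otherwise, $s_ru\ge2\Lambda/\varepsilon^2$. Let $P_W$ and $P_V$ be the coordinate projectors. The matrix $H=G_{W\cup V}-\ell I$ is positive semidefinite, so

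$$H\preceq(1+\varepsilon^2)P_WHP_W+(1+\varepsilon^{-2})P_VHP_V.$$

It follows that

$$G_{W\cup V}\preceq(L+\varepsilon^2\Lambda)P_W+(u+\Lambda/\varepsilon^2)P_V.$$

Multiply on both sides by $P_W+\sqrt{1-s_r}\,P_V$. The left side becomes a matrix with the same norm as $A^{s_r}_{W,V}$. On the right, the coefficient of $P_V$ becomes

$$(1-s_r)(u+\Lambda/\varepsilon^2)\le u-\Lambda/\varepsilon^2\le L.\qquad∎$$

### 9.4. One step of the schedule

The next lemma is the only place where admissibility is used. Its hypothesis gives the indices in $U$ full weight, whereas (9.3) gives them weight $1-s$. The difference pays for the decrease in $s$.

**Lemma 8.** *Fix $0\le j<r$, and write $s=s_j$, $s'=s_{j+1}$, and $t=t_j$. Every field $g$ over $W$ satisfies*

$$\|(B_s-\omega(s))g\|_t\le6\varepsilon^{-2}\Lambda\,\|g\|_t. \tag{9.6}$$

*Suppose also that, for some $e\ge0$,*

$$\Sigma_t\bigl[\langle A^{s'}_{W\cup U,V}D_Ug(V),D_Ug(V)\rangle\bigr]\le(\omega(s')+e)\|g\|_t^2. \tag{9.7}$$

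*Then $\operatorname{Re}\langle B_sg,g\rangle_t\le(\omega(s)+e)\|g\|_t^2$.*

*Proof.* Normalize so that $\|g\|_t=1$. Consider the triples $(U,V,i)$ for which $W,U,V,\{i\}$ are pairwise disjoint with union in $\mathcal F$. Give each triple the weight $t^{|U|}\nu(W\cup U\cup V\cup i)$. In the resulting weighted $\ell_2$ space, define

$$\alpha(U,V,i)=a_i^*D_Ug(V),\qquad\beta(U,V,i)=a_i^*D_{U\cup i}\,g(V).$$

Then $(\alpha+\beta)(U,V,i)=a_i^*D_Ug(V\cup i)$. Abbreviate $v=D_Ug(V)$, and put $E=\Sigma_t[v^*A_Wv]$. Reindexing the sums gives

$$\Sigma_t[v^*A_Uv]=t\|\beta\|^2,\qquad\Sigma_t[v^*A_Vv]=\|\alpha+\beta\|^2.$$

Sum (9.1) with $S=W\cup U\cup V$ and weights $t^{|U|}$ to obtain

$$E+t\|\beta\|^2+\|\alpha+\beta\|^2+w^{-1}\|\alpha\|^2\le1. \tag{9.8}$$

The hypothesis (9.7) reads

$$E+t\|\beta\|^2+(1-s')\|\alpha+\beta\|^2\le\omega(s')+e. \tag{9.9}$$

The product rule (9.3) gives

$$\operatorname{Re}\langle B_sg,g\rangle_t=E+(1-s)\Bigl(t\|\beta\|^2+\|\alpha+\beta\|^2+t\operatorname{Re}\langle\alpha,\beta\rangle\Bigr). \tag{9.10}$$

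Set $h=(s'-s)/(s+\bar w)$ and $\xi=\bar wh/s'\in(0,1)$. Direct calculation shows that

$$t=\frac{2h}{1-s},\qquad(1-\xi)s'=s(1+h),\qquad(1-\xi)\omega(s')+\xi=\omega(s).$$

Moreover, $\xi/w=(1+\varepsilon)h/s'\ge h/s$. Adding $\xi$ times (9.8) to $1-\xi$ times (9.9), we get

$$E+t\|\beta\|^2+(1-s-sh)\|\alpha+\beta\|^2+\frac hs\|\alpha\|^2\le\omega(s)+e.$$

The left side exceeds (9.10) by

$$\frac{2hs}{1-s}\|\beta\|^2-sh\|\alpha+\beta\|^2+\frac hs\|\alpha\|^2-2h\operatorname{Re}\langle\alpha,\beta\rangle=\frac{h(1+s)}{s(1-s)}\bigl\|s\beta-(1-s)\alpha\bigr\|^2.$$

This quantity is nonnegative, which proves the second assertion.

To prove (9.6), we estimate the two terms of (9.3) separately. On $\mathcal H_{W\cup U\cup V}$, the eigenvalues of $A^s_{W,U\cup V}$ lie in $[(1-s)\ell,u]$. By (9.4), they are within $4\Lambda+su$ of $\omega(s)$.

Since $\|G_U\|\le u$, the second term of (9.3) has squared weighted norm at most $(1-s)^2ut\|\alpha\|^2$. The first three terms of (9.8) sum to at least $\ell$, so $\|\alpha\|^2\le w(1-\ell)$. Using $2(s'-s)\le s$ and (9.4), we find

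$$(1-s)^2ut\|\alpha\|^2\le su\,\frac{(1-\ell)\,\bar w\,(1-s)}{s+\bar w}\le su\,(\omega(s)-\ell)\le4su\Lambda\le(su+\Lambda)^2.$$

The total is therefore at most $5\Lambda+2su$. This is at most $6\Lambda/\varepsilon^2$, because $j<r$ and $\varepsilon\le1/2$. ∎

### 9.5. The induction

Define

$$\zeta=\frac{\varepsilon^2\Lambda}{3\bar r},\qquad M=\frac{7\Lambda}{\varepsilon^2},\qquad\kappa=\frac{\zeta^2}{M^2},\qquad R=1+\Bigl\lceil\kappa^{-1}\log\frac{4\Lambda}\zeta\Bigr\rceil.$$

The numbers $\kappa$ and $R$ depend only on $\varepsilon$. We have $\kappa<10^{-3}$, $\kappa^{-1}\le R\le(2/\varepsilon)^C$, and $\bar r\le C\varepsilon^{-1}\log(2/\varepsilon)$. So we may assume that $C_\varepsilon\ge R^{\bar r}/\kappa$. Put

$$k_1=\lfloor k/R^{\bar r}\rfloor,\qquad k_{j+1}=Rk_j,\qquad e_j=\varepsilon^2\Lambda+3(r-j)\zeta.$$

Then $3\le k_1\le k_r\le k$, and $e_j\le2\varepsilon^2\Lambda$ for $0\le j\le r$. We prove the following statement for $j=r,r-1,\dots,1$.

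> $(\mathrm P_j)$ For every $W\in\mathcal F$ and every field $g$ over $W$ of order at most $k_j$,
> $$\Sigma_{t_{j-1}}\bigl[\langle A^{s_j}_{W\cup U,V}D_Ug(V),D_Ug(V)\rangle\bigr]\le(\omega(s_j)+e_j)\|g\|^2_{t_{j-1}}.$$

Statement $(\mathrm P_r)$ follows from Lemma 7, because only sets with $|W\cup U|\le k$ contribute and $\omega(s_r)\ge L$.

**Step 1: $(\mathrm P_{j+1})$ implies a spectral tail bound.** Let $0\le j<r$, and assume $(\mathrm P_{j+1})$. On fields over $W$, define

$$Z=B_{s_j}-(\omega(s_j)+e_{j+1}+\zeta)I,\qquad Q=I+\zeta M^{-2}Z.$$

For $g$ of order at most $k_{j+1}$, Lemma 8 gives

$$\operatorname{Re}\langle Zg,g\rangle_{t_j}\le-\zeta\|g\|_{t_j}^2,\qquad\|Zg\|_{t_j}\le M\|g\|_{t_j}.$$

Hence $\|Qg\|_{t_j}^2\le(1-2\kappa+\kappa)\|g\|_{t_j}^2\le\|g\|_{t_j}^2$. The operator $Q$ raises the order by at most one. So, if $g$ has order at most $n\le k_{j+1}$, then

$$\|Q^{k_{j+1}-n}g\|_0\le\|Q^{k_{j+1}-n}g\|_{t_j}\le\|g\|_{t_j}.$$

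Put $\lambda_j=\omega(s_j)+e_{j+1}+2\zeta$. Let $\Pi^j_{W,V}$ be the spectral projector of $A^{s_j}_{W,V}$ for the interval $[\lambda_j,\infty)$. At each $V$, the operator $Q$ acts as a Hermitian matrix that commutes with this projector and is at least $1+\kappa$ on its range. Since $(1+\kappa)^2\ge e^\kappa$, every field of order at most $n\le k_{j+1}$ satisfies

$$\sum_V\nu(W\cup V)\,\|\Pi^j_{W,V}\,g(V)\|^2\le e^{-\kappa(k_{j+1}-n)}\|g\|_{t_j}^2. \tag{9.11}$$

**Step 2: the tail bound implies $(\mathrm P_j)$.** Suppose that $j\ge1$, and let $g$ have order at most $k_j$. Apply (9.11) to each field $D_Ug$ over $W\cup U$. Multiply by $t_{j-1}^{|U|}$, and sum over $U$. By (9.2), (9.5), and the choice of $R$,

$$\Sigma_{t_{j-1}}\bigl[\|\Pi^j_{W\cup U,V}D_Ug(V)\|^2\bigr]\le e^{-\kappa(R-1)k_j}\,4^{k_j}\|g\|_{t_{j-1}}^2\le\frac\zeta\Lambda\|g\|_{t_{j-1}}^2.$$

Since $u\le L+\Lambda\le\lambda_j+\Lambda$, we have

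$$A^{s_j}_{W\cup U,V}\preceq\lambda_jI+\Lambda\,\Pi^j_{W\cup U,V}.$$

These two bounds give $(\mathrm P_j)$, because $\lambda_j+\zeta=\omega(s_j)+e_j$.

### 9.6. Conclusion of the proof

Statement $(\mathrm P_1)$ gives (9.11) for $j=0$. Take $W=\emptyset$, so that $A^{s_0}_{\emptyset,T}=(1-s_0)A_T$. By (9.4) and $1-s_0\ge\varepsilon$,

$$\lambda_0\le\omega(s_0)+2\varepsilon^2\Lambda\le(1-s_0)(z+6\varepsilon\Lambda). \tag{9.12}$$

For each index $i$, let $g_i(T)=a_i$ if $T\supset J\cup i$, and let $g_i(T)=0$ otherwise. The difference $D_Ug_i(V)$ equals $a_i$ when $U\subset J\cup i\subset U\cup V$, and it vanishes otherwise. Thus $g_i$ is a field of order at most three, and

$$\|g_i\|_{t_0}^2=(1+t_0)^{|J\cup i|}\|g_i\|_0^2\le27\|g_i\|_0^2.$$

Apply (9.11) to each $g_i$, and sum over $i$:

$$\sum_{T\supset J}\nu(T)\operatorname{tr}\bigl(\Pi^0_{\emptyset,T}A_T\bigr)\le27\,e^{-\kappa(k_1-3)}\sum_{T\supset J}\nu(T)\operatorname{tr}A_T.$$

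If $\lambda_{\max}(G_T)\ge z+6\varepsilon\Lambda$, then (9.12) shows that the trace on the left is at least $z$. On the right, $\operatorname{tr}A_T\le|T|L\le|T|z$. Finally,

$$27\,e^{-\kappa(k_1-3)}\le27\,e^{4\kappa}e^{-\kappa k/R^{\bar r}}\le28\,e^{-k/C_\varepsilon}.$$

This proves Theorem 3. ∎

## 10. REMOVING THE THRESHOLDS

The thresholds in Theorem 2 depend on the sample. We handle this by a union bound. To keep its size independent of $N$, we first fix a pair of indices that determines the scale of the spectrum.

*Proof of Theorem 2.* If $\gamma(T)=0$, then $G_T$ is a multiple of the identity, and $\mathcal E$ does not occur. Fix a value $\gamma>0$ and a pair $J$ with $\operatorname{spr}(G_J)=\gamma$. Put $\varepsilon_0=\varepsilon/13$.

The spread of the principal submatrix on $\{i,j\}$ is $\sqrt{(G_{ii}-G_{jj})^2+4|G_{ij}|^2}$. Suppose that $T\supset J$, $|T|\le m$, and $\gamma(T)=\gamma$. Then the diagonal entries of $G_T$ differ by at most $\gamma$, and its off-diagonal entries have modulus at most $\gamma/2$. By Gershgorin's theorem, its spectrum lies in a subinterval of $[0,1]$ that depends only on $J$ and has length at most $2m\gamma$. Choose a grid in this interval that contains both endpoints, has gaps at most $\varepsilon_0\gamma$, and has at most $3m/\varepsilon_0$ points.

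Now suppose also that $T\in\mathcal E$. Put $x=\lambda^{(k)}_{\max}(G_T)$, which is positive because $G_T\ne0$. We have

$$\lambda_{\min}(G_T)\le x\le\psi_p^+(x)<\lambda_{\max}(G_T).$$

Round $\lambda_{\min}(G_T)$ down to a grid point $\ell$. Round $\psi_p^+(x)$ and $\lambda_{\max}(G_T)$ up to grid points $z$ and $u$. Interlacing gives $\gamma\le\operatorname{spr}(G_T)$, so $\Lambda=u-\ell\le2\operatorname{spr}(G_T)$. Therefore

$$z+6\varepsilon_0\Lambda\le\psi_p^+(x)+13\varepsilon_0\operatorname{spr}(G_T)<\lambda_{\max}(G_T)\le u.$$

The function $\psi_p^+$ is an increasing bijection from $[0,1-p]$ onto $[p,1]$. So $z=\psi_p^+(L)$ for a unique $L\in[x,1-p)$.

For each triple $(\ell,z,u)$ that arises in this way, restrict the law of $T$ to the hereditary family consisting of $\emptyset$ and the sets $S$ with

$$\gamma(S)\le\gamma,\qquad\ell I\preceq G_S\preceq uI,\qquad\lambda^{(k)}_{\max}(G_S)\le L.$$

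The restricted weight is admissible. The family contains every $T$ that produced the triple, and each member that contains $J$ has $\gamma(S)=\gamma$. Apply Theorem 3 with $\varepsilon_0$, and sum over the triples:

$$\mathbb P\{\mathcal E,\ T\supset J,\ \gamma(T)=\gamma\}\le28\,m\,(3m/\varepsilon_0)^3\,e^{-k/C_{\varepsilon_0}}\;\mathbb P\{T\supset J,\ \gamma(T)=\gamma\}.$$

Each set $T$ contains at most $m^2$ pairs. Summing over $J$ gives

$$\mathbb P\{\mathcal E,\ \gamma(T)=\gamma\}\le C\varepsilon^{-3}m^6\,e^{-k/C_{\varepsilon_0}}\;\mathbb P\{\gamma(T)=\gamma\}.$$

Here $C_{\varepsilon_0}$ is the constant from Theorem 3. The coefficient on the right is at most $\eta$ once the absolute constant in (2.2) is large enough. ∎

## REFERENCES

- [ALPT10] R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. *J. Amer. Math. Soc.*, 23:535–561, 2010.
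- [BBL09] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, 22:521–567, 2009.
- [BBP05] J. Baik, G. Ben Arous, and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 33:1643–1697, 2005.
- [BKN+26] A. S. Bandeira, D. Kunisky, P. Nizić-Nikolac, L. Pesenti, and R. Wang. Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982, 2026.
- [BMW15] A. Barg, A. Mazumdar, and R. Wang. Restricted isometry property of random subdictionaries. arXiv:1506.06345, 2015.
- [BSS12] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41:1704–1721, 2012.
- [BT87] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.*, 57:137–224, 1987.
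- [BT91] J. Bourgain and L. Tzafriri. On a problem of Kadison and Singer. *J. reine angew. Math.*, 420:1–43, 1991.
- [CD12] S. Chrétien and S. Darses. Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality. *Statist. Probab. Lett.*, 82:1479–1487, 2012.
- [Hei26] D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
- [HZG17] M. Haikin, R. Zamir, and M. Gavish. Random subsets of structured deterministic frames have MANOVA spectra. *Proc. Natl. Acad. Sci.*, 114:E5024–E5033, 2017.
- [KS18] R. Kyng and Z. Song. A matrix Chernoff bound for strongly Rayleigh distributions and spectral sparsifiers from a few random spanning trees. In *Proc. 59th FOCS*, 2018.
- [Kun23] D. Kunisky. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.
- [LP11] G. Last and M. D. Penrose. Poisson process Fock space representation, chaos expansion and covariance inequalities. *Probab. Theory Related Fields*, 150:663–690, 2011.
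- [Opp18] I. Oppenheim. Local spectral expansion approach to high dimensional expanders, part I: Descent of spectral gaps. *Discrete Comput. Geom.*, 59:293–330, 2018.
- [RS21] S. Ruetz and K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. *SIAM J. Matrix Anal. Appl.*, 42:1268–1289, 2021.
- [Sch26] K. Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323, 2026.
- [Tik18] K. Tikhomirov. Sample covariance matrices of heavy-tailed distributions. *Int. Math. Res. Not.*, 2018. arXiv:1606.03557.
- [Tro08a] J. A. Tropp. On the conditioning of random subdictionaries. *Appl. Comput. Harmon. Anal.*, 25:1–24, 2008.
- [Tro08b] J. A. Tropp. Norms of random submatrices and sparse approximation. *C. R. Math. Acad. Sci. Paris*, 346:1271–1274, 2008.
- [Wac80] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 8:937–957, 1980.
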